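\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\vc}{vc}

\title{Near-Optimal $k$-means Clustering for Almost Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

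\begin{document}
\maketitle

\begin{abstract}
Euclidean $k$-means has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, yet good clusterings are found routinely. Known approximation schemes for large $k$ assume that the data is stable, well separated or low dimensional. We ask instead: \emph{for how many values of $k$ can a single dataset be hard?}

For every $\eps>0$ we give a deterministic polynomial time algorithm that, for every set of $n$ points in any dimension or any metric, and for almost every $k$, finds $k$ centers whose cost after discarding $\eps n$ points is at most the optimal cost. The exceptional values of $k$ can be recognized efficiently. They occupy only $\poly(1/\eps)$ dyadic ranges between any $k_0$ and $k_0\log n$, so a log-uniformly random $k$ is exceptional with probability $O(1/\log\log n)$. This rate is optimal unless 3SAT has subexponential algorithms. In Euclidean space we also obtain a $(1+\eps)$-approximation for almost every $k$ with no outliers and no extra centers, provided that the distances to the optimal centers have bounded kurtosis. We show that some such proviso is necessary.
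\end{abstract}

\section{Introduction}

The theory and the practice of clustering disagree about how difficult the task is. In the Euclidean $k$-means problem the input is a set $X\subset\R^d$ of $n$ points, and the goal is to place $k$ centers so that the sum of the squared distances from the points to their nearest centers is as small as possible. It is NP-hard to approximate this objective within some constant factor \cite{ACKS15,LSW17}, and the best published ratio we know of is $3+\ln 2+\eps$ \cite{Spectral26}. Simple heuristics nevertheless do well on most datasets.

Dutta, Vijayaraghavan and Wang \cite{DVW17} asked which properties of real instances account for this. Their answer, like those of \cite{BL12,ORSS12,ABS10,BBG13,KK10,AMM17}, is that the optimal clustering should be \emph{stable} or \emph{well separated}. Explanations of this kind face three difficulties when $k$ is large.

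\begin{itemize}
\item The algorithms need a lot of stability. In \cite{DVW17} any constant amount of additive stability suffices for $k=2$, but the algorithm for general $k$ needs a margin much larger than the typical cluster radius. Ben-David \cite{BD15} documents the same problem for the other notions.
\item A little stability is not enough. Under a PCP hypothesis, $(1+\eps_0)$-stable Euclidean instances have no approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ \cite{FKS19}.
\item The assumptions refer to the unknown optimal clustering, so it is unclear how to check them.
\end{itemize}

The main open question of \cite{BD15} asks for a notion of clusterability that (1) holds for most inputs of interest, (2) allows a near-optimal clustering to be found efficiently, (3) can be tested efficiently, and (4) makes some commonly used algorithm succeed.

In this paper we let the data be arbitrary and look at the other part of the input, the number $k$. A hardness reduction chooses $X$ and $k$ together. In quantization, indexing and summarization, however, $k$ is set by a storage or time budget, and one dataset is often clustered at many resolutions. We show that no dataset can be hard at more than a few of these resolutions.

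\subsection{Regularity and our contributions}

We measure a set $E$ of positive integers by its \emph{weight} $w(E)=\sum_{k\in E}1/k$. Every dyadic range $(2^{j-1},2^j]$ has weight between $1/2$ and $1$, and $[n]$ has weight $\Theta(\log n)$. By \emph{almost every $k$} we mean all $k\in[n]$ outside a set of weight $o(\log n)$.

\paragraph{An approximation scheme for almost every $k$.}
In Section~\ref{sec:regular} we define what it means for $X$ to be \emph{regular} at $k$. The condition can be tested in polynomial time, and it makes the problem easy.

\begin{itheorem}[Theorems~\ref{thm:count} and~\ref{thm:robust}]\label{ithm:main}
Fix $\eps>0$, and let $X$ be any set of $n$ points in a Euclidean space or in a finite metric space.
\begin{enumerate}
\item For every $k_0$, the values $k\in[k_0,k_0\log n]$ at which $X$ is not regular lie in $\poly(1/\eps)$ dyadic ranges. The irregular values in $[n]$ therefore have weight $O_\eps(\log n/\log\log n)$.
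\item If $X$ is regular at $k$, a deterministic polynomial time algorithm finds $k$ centers whose cost on all but $\eps n$ points is at most the optimal $k$-means cost.
\end{enumerate}
\end{itheorem}

For a worst-case $k$ the second guarantee is NP-hard to achieve, even in Euclidean space (Section~\ref{sec:lower}). The theorem continues to hold when the optimum may discard $z$ outliers and the algorithm $z+\eps n$, with the same exceptional set for all $z$. For $z=0$, greedy seeding followed by multi-swap local search on a capped objective also achieves the guarantee. That algorithm runs in polynomial time if an arbitrarily small constant fraction of the weight may be exceptional (Proposition~\ref{prop:local}). In this asymptotic sense regularity meets all four requirements of \cite{BD15}.

\paragraph{The standard objective.}
Outliers are needed only when a vanishing fraction of the points carries much of the optimal cost. We exclude this with a moment condition. The \emph{kurtosis} of a clustering is the mean fourth power of the distance from a point to its center, divided by the square of the mean second power. It is close to $1$ when most distances are nearly equal and none is much larger, as is common in high dimension. It says nothing about separation, and the problem remains APX-hard when it is bounded.

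\begin{itheorem}[Theorem~\ref{thm:true}]
Fix $\eps>0$ and $\kappa\ge1$. There is a deterministic polynomial time algorithm such that for every $X\subset\R^d$ and almost every $k$ the following holds. If the optimal clustering has kurtosis at most $\kappa$, the algorithm returns $k$ centers whose cost on all of $X$ is within a factor $1+\eps$ of the optimum.
\end{itheorem}

If the instance also has any constant amount of additive stability, measured against the root mean square cluster radius, then the computed centers are on average close to the optimal ones (Proposition~\ref{prop:stable}).

\paragraph{Lower bounds.}
The size of the exceptional set in Informal Theorem~\ref{ithm:main} cannot be improved, and one of our two relaxations is unavoidable.

\begin{itheorem}[Theorems~\ref{thm:lower1} and~\ref{thm:lower2}]
Unless 3SAT has subexponential algorithms, no polynomial time algorithm achieves the guarantee of Informal Theorem~\ref{ithm:main} outside a set of weight $o(\log n/\log\log n)$. With neither outliers nor a moment condition, an approximation scheme for almost every $k$ would imply $\mathrm{P}=\mathrm{NP}$.
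\end{itheorem}

\paragraph{Why few values of $k$ are hard.}
Fix $k$ and a distance scale $R$. We choose $\delta k$ centers greedily, group the points into tiny atoms of equal size, and join atoms that are within distance $2R$. We then cut small, nearly isolated pieces out of this graph. These pieces can be solved by brute force. Two kinds of points remain: a \emph{core}, in which small sets expand, and \emph{dust}, which is too spread out to form atoms. The instance is regular unless $k$ centers serve these points noticeably better than the $\delta k$ greedy ones.

The main observation is that expansion at one scale makes all much larger scales easy. At such a scale, the loss from deleting a center varies slowly along the edges of the core, so expansion forces it to be small for all but a few centers. We can therefore delete almost all the centers of any solution at little cost, which means that the greedy centers were already good. Dust, in turn, is irrelevant at all much smaller scales. It follows that different scales must be hard on nearly disjoint sets of points. There is room for only a few hard scales, and each scale is hard for only a few ranges of $k$.

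\paragraph{Limitations.}
Our guarantees concern the cost, and do not give exact recovery. A particular value of $k$, such as the number of ground-truth classes, may well be exceptional. The results are asymptotic, and the dependence on $\eps$ is far from practical.

\subsection{Comparison with related work}

Approximation schemes for $k$-means are known for fixed $k$ \cite{KSS10}, in bounded dimension and in minor-free metrics \cite{CKM16,FRS16}, and under stability assumptions \cite{ABS10,CS17}. On arbitrary Euclidean data one can get a $(1+\eps)$-approximation by opening $O(k\log(1/\eps))$ centers \cite{MMSW16}. Our proof can be read as saying that, for almost every $k$, an arbitrary dataset splits into a part where the low dimensional method works and a part where the extra centers are not needed.

Randomizing the budget was proposed by Rubinstein and Zhao \cite{RZ22} under the name \emph{budget-smoothed analysis}. For monotone submodular maximization they obtain modest improvements over $1-1/e$, and they show that no distribution of budgets allows a ratio above $0.9087$. The closest result for clustering is due to Rozho\v{n} \cite{Roz26}. He proves that $k$-means++ is an $O(1)$-approximation with constant probability when $k$ is uniform in $\{K,\dots,2K-1\}$. That result improves the analysis of one algorithm to a constant ratio, which other algorithms attain for every $k$. To our knowledge, it was not known that a generic choice of $k$ removes the hardness of approximation itself.

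Several of our tools are standard. Repeatedly cutting off non-expanding sets is as in \cite{KVV04}, and our level set argument is of the kind used to prove Cheeger's inequality. Repeatedly deleting the cheapest center is the reverse greedy algorithm \cite{CKY06}. The balancing of swaps in Appendix~\ref{app:local} follows the plan of \cite{CKM16,FRS16}. Our lower bounds iterate the vertex cover reduction of \cite{ACKS15,LSW17}.

\section{Preliminaries}

Let $X$ be a multiset of $n$ points in a metric space, and let $F$ be a finite set of allowed centers. For a set $S$ of centers, let
\[
\cost(S)=\sum_{x\in X}\dist(x,S)^2 ,
\]
and let $\cost_z(S)$ be the same sum without its $\lfloor z\rfloor$ largest terms. Write $\OPT_k$ and $\OPT_{k,z}$ for the minima of these quantities over sets of at most $k\le n$ centers. In the \emph{metric case} these centers range over $F$. In the \emph{Euclidean case} they range over $\R^d$, and our algorithms use the set $F=F_m$ of all means of $m$ points of $X$, with repetitions allowed. Note that $F_m$ contains $X$ and has at most $n^m$ elements.

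\begin{fact}[\cite{IKI94}]\label{fact:means}
Let $C\subset\R^d$ be finite with mean $\mu$, and let $\sigma^2=\frac1{|C|}\sum_{x\in C}\norm{x-\mu}^2$. Some mean $f$ of $m$ points of $C$ satisfies $\norm{f-\mu}^2\le\sigma^2/m$, and hence $\sum_{x\in C}\norm{x-f}^2\le(1+1/m)|C|\sigma^2$.
\end{fact}

\begin{fact}[\cite{ANSW17}]\label{fact:constant}
In the metric case, $k$-means has a deterministic polynomial time constant-factor approximation.
\end{fact}

For $R>0$ define the \emph{capped distance} $c_R(x,S)=\min\{\dist(x,S)/R,\,1\}$, with $c_R(x,\emptyset)=1$. It is $(1/R)$-Lipschitz in $x$. For $W\subseteq X$ and $A,T\subseteq F$, let
\[
\gain_R(W;A,T)=\sum_{x\in W}\bigl(c_R(x,A)-c_R(x,T)\bigr)_+ ,
\]
where $a_+=\max\{a,0\}$. This is what $W$ saves when $T$ is added to $A$. It satisfies
\begin{equation}\label{eq:triangle}
\gain_R(W;A,O)\le\gain_R(W;A,T)+\gain_R(W;T,O),
\end{equation}
and as a function of $T$ it is monotone and submodular.

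\begin{fact}[\cite{NWF78}]\label{fact:greedy}
For a monotone submodular function that vanishes on $\emptyset$, the set built by $K$ greedy steps has at least $1-1/e$ times the value of any set of size at most $K$.
\end{fact}

Running times count arithmetic operations and comparisons on distances. We write $\poly$ for a fixed polynomial in $n$, $|F|$ and the length of the input. Powers of two may have negative exponents, and ties are broken by a fixed rule.

\section{Regularity and geometric properties}\label{sec:regular}

\subsection{The decomposition}

Fix an accuracy $\delta\in(0,1/10]$ and a window width $B\ge2$. A \emph{pair} $(K,R)$ consists of a budget $K\ge1/\delta$ and a scale $R$, both powers of two. Set
\[
s=\left\lceil\frac{\delta^2n}{2BK}\right\rceil,\qquad
b=\left\lceil\frac{16B^2}{\delta^5}\right\rceil,\qquad
M=\frac{300}{\delta^6}.
\]
A nonempty set $Q$ of vertices in a graph is \emph{peelable} if it is connected, $|Q|\le b$, each of its vertices has degree at most $b$, and at most $\delta|Q|$ of its vertices have a neighbor outside $Q$.

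\begin{algorithm}[Decomposition at $(K,R)$]\label{alg:decompose}\leavevmode
\begin{enumerate}
\item Start with $A=\emptyset$. Repeat $\lceil\delta K\rceil$ times: add to $A$ a center $f\in F$ that maximizes $\gain_R(X;A,\{f\})$. The elements of $A$ are the \emph{seeds}.
\item While some unassigned point $v$ has at least $s$ unassigned points within distance $\delta R$, assign $s$ of them, including $v$, to a new \emph{atom} with \emph{representative} $v$. The points left over are the \emph{dust}.
\item Let $H$ be the graph on the representatives in which two are adjacent if their distance is at most $2R$.
\item While $H$ has a peelable set $Q$, do the following. The vertices of $Q$ with no neighbor outside $Q$ form a \emph{piece}, together with their atoms. The points in the other atoms of $Q$ are \emph{boundary points}. Delete $Q$ from $H$.
\item The points in the atoms that remain in $H$ form the \emph{core}.
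\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:basic}
Algorithm~\ref{alg:decompose} runs in time $b^{O(b)}\poly$, and its output has the following properties.
\begin{enumerate}
\item $|A|\le2\delta K$, and $\gain_R(X;A,T)\le|T|\,n/(\delta K)$ for every $T\subseteq F$.
\item Each piece has at most $b$ representatives, and representatives of different pieces are more than $2R$ apart.
\item There are at most $\delta n$ boundary points.
\end{enumerate}
\end{lemma}

\begin{proof}
A peelable set is the vertex set of a walk of length at most $2b$ through vertices of degree at most $b$, and these walks can be enumerated in the stated time.

The gains of the greedy steps are nonincreasing and sum to at most $n$, so the last one is at most $n/(\delta K)$. By submodularity no further center gains more, which gives part 1. When a piece is created it has no edge to the vertices that stay in $H$, which gives part 2. Part 3 holds because all atoms have the same size.
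\end{proof}

\subsection{Regular values of $k$}

\begin{definition}[Regularity]\label{def:regular}
Let $W$ be the union of the core and the dust at $(K,R)$. The \emph{test set} $O^*$ of this pair is the result of $K$ greedy steps for the function $T\mapsto\gain_R(W;A,T)$. The pair is \emph{regular} if $\gain_R(W;A,O^*)\le2\delta n$.

Let $K$ be the power of two with $k\le K<2k$. We say that $X$ is \emph{$(\delta,B)$-regular at $k$} if $K\ge1/\delta$ and $(K,R)$ is regular for every scale $R$.
\end{definition}

By Fact~\ref{fact:greedy}, a regular pair satisfies
\begin{equation}\label{eq:regular}
\gain_R(W;A,O)\le4\delta n\qquad\text{for all }O\subseteq F\text{ with }|O|\le K .
\end{equation}
If $X$ is regular at $k$, then also
\begin{equation}\label{eq:sizes}
|A|\le4\delta k\qquad\text{and}\qquad 1\le2\delta k\le2\delta n .
\end{equation}

Regularity at $k$ can be decided in time $b^{O(b)}\poly$, because only polynomially many scales need to be examined. Indeed, the pair is regular once $\delta R$ exceeds all distances, and the computation no longer depends on $R$ once $2R$ is below all nonzero distances.

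The following theorem is our main structural result. It makes no assumption on $X$, $F$ or the metric, and its bound does not depend on $B$.

\begin{theorem}\label{thm:count}
For every $K_0$, there are $O(\delta^{-2}\log^2(1/\delta))$ irregular pairs $(K,R)$ with $K_0\le K\le BK_0$. Consequently, for every $k_0$, the values $k\in[k_0,Bk_0]$ at which $X$ is not $(\delta,B)$-regular lie in $O(\delta^{-2}\log^2(1/\delta))$ dyadic ranges.
\end{theorem}

\subsection{Geometric properties of the dust and the core}

The next two lemmas show that the dust causes no trouble at smaller scales, and that the core causes none at larger scales.

\begin{lemma}\label{lem:dust}
Let $W$ be the dust at $(K,R)$. If $R'\le\delta R/2$ and $|O|\le BK$, then $\gain_{R'}(W;A',O)\le\delta^2n/2$ for every $A'$.
\end{lemma}

\begin{proof}
Only points within distance $R'$ of $O$ contribute, and each contributes at most $1$. The dust points within distance $R'$ of one center are within distance $\delta R$ of each other. They do not form an atom, so there are at most $s-1\le\delta^2n/(2BK)$ of them.
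\end{proof}

\begin{lemma}\label{lem:core}
Let $W$ be the core at $(K,R)$. Let $(K',R')$ be a pair with $K'\ge K/B$ and $R'\ge MR$, and let $A'$ be its set of seeds. Then $\gain_{R'}(W;A',O)\le\delta^2n/2$ for every $O\subseteq F$ with $|O|\le K'$.
\end{lemma}

\begin{proof}
Let $\zeta=\delta^3/4$. We will find $T\subseteq O$ with
\begin{equation}\label{eq:thin}
|T|\le\zeta K'\qquad\text{and}\qquad\gain_{R'}(W;T,O)\le\delta^2n/4 .
\end{equation}
Lemma~\ref{lem:basic}(1) then gives $\gain_{R'}(W;A',T)\le\delta^2n/4$, and \eqref{eq:triangle} finishes the proof.

Let $H$ be the final graph at $(K,R)$, which has no peelable set. Its number of vertices is $N\le n/s\le2B^2K'/\delta^2$. For $G\subseteq O$ and $f\in G$, the loss at a vertex $v$ from deleting $f$ is
\[
\psi_f(v)=c_{R'}(v,G\setminus\{f\})-c_{R'}(v,G)\ge0 .
\]
It is positive only if $f$ is the unique center of $G$ nearest to $v$. Hence the functions $\psi_f$, for $f\in G$, have disjoint supports. Along an edge of $H$, each of them changes by at most $4R/R'\le h$, where $h=4/M$. Call $f$ \emph{light} if the support of $\psi_f$ has at most $b$ vertices. At most $N/b\le\zeta K'/2$ centers are not light.

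\emph{Light centers are cheap to delete.} Let $f$ be light, and let $U_i=\{v:\psi_f(v)>ih\}$ for $i\ge0$. Every neighbor of a vertex of $U_{i+1}$ lies in $U_i$. Fix $i\ge1$, and let $Q$ be a connected component of $H[U_i]$. The set $Q$ and all its neighbors lie in $U_0$, so $|Q|\le b$ and all degrees in $Q$ are at most $b$. Since $Q$ is not peelable, more than $\delta|Q|$ of its vertices have a neighbor outside $Q$. Such a neighbor is outside $U_i$, so these vertices are not in $U_{i+1}$. Summing over the components gives $|U_{i+1}|\le(1-\delta)|U_i|$ for $i\ge1$. Therefore
\[
\sum_v\psi_f(v)\le h\sum_{i\ge0}|U_i|\le h\Bigl(1+\frac1\delta\Bigr)|U_0|\le\frac{2h}{\delta}|U_0| .
\]
As the supports are disjoint, the losses of all light centers add up to at most $2hN/\delta$.

\emph{Thinning.} Start with $G=O$. While $|G|>\zeta K'$, more than $\zeta K'/2$ centers of $G$ are light, so one of them has $\sum_v\psi_f(v)\le4hN/(\delta\zeta K')$. Delete it and repeat with the new $G$. After at most $K'$ deletions we reach a set $T$ with $|T|\le\zeta K'$ and
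\[
\sum_v\bigl(c_{R'}(v,T)-c_{R'}(v,O)\bigr)\le\frac{4hN}{\delta\zeta}=\frac{64N}{M\delta^4}.
\]
Each vertex represents $s$ points of $W$ within distance $\delta R$ of it, and $sN\le n$. Hence
\[
\gain_{R'}(W;T,O)\le\frac{64n}{M\delta^4}+\frac{2\delta n}{M}\le\frac{66\,\delta^2n}{300},
\]
which proves \eqref{eq:thin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\paragraph{Each scale is irregular for few budgets.}
Fix $R$. Let $(K_1,R),\dots,(K_m,R)$ be irregular pairs with $K_{i+1}\ge2K_i/\delta^2$, and let $A_i$ and $O_i$ be their seeds and test sets. The set $T_i=O_1\cup\dots\cup O_{i-1}$ has at most $\delta^2K_i$ elements, so $\gain_R(X;A_i,T_i)\le\delta n$ by Lemma~\ref{lem:basic}(1). Since $\gain_R(X;A_i,O_i)>2\delta n$, inequality \eqref{eq:triangle} gives
\[
\delta n<\gain_R(X;T_i,O_i)=\sum_xc_R(x,T_i)-\sum_xc_R(x,T_{i+1}).
\]
The right-hand sides sum to at most $n$, so $m<1/\delta$. Budgets are powers of two, so $R$ occurs in at most $\delta^{-1}\lceil\log_2(2/\delta^2)\rceil$ irregular pairs.

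\paragraph{Few scales are irregular in a window.}
The test set of an irregular pair gains more than $\delta n$ on the core or on the dust. We assign the pair the \emph{type} core or dust accordingly.

Let $(K_1,R_1),\dots,(K_m,R_m)$ be irregular pairs of one type, with all $K_i\in[K_0,BK_0]$ and $R_{i+1}\ge MR_i$. Let $A_i$ and $O_i$ be their seeds and test sets, and let $W_i$ be the core or the dust of the $i$th pair, according to the type. Define
\[
g_i(x)=\bigl(c_{R_i}(x,A_i)-c_{R_i}(x,O_i)\bigr)_+\cdot\mathbf 1[x\in W_i].
\]
Then $0\le g_i\le1$ and $\sum_xg_i(x)>\delta n$. For $i<j$ we claim that
\[
\sum_xg_i(x)g_j(x)\le\delta^2n/2 .
\]
For type core, the sum is at most $\gain_{R_j}(W_i;A_j,O_j)$, and Lemma~\ref{lem:core} applies because $K_j\ge K_i/B$ and $R_j\ge MR_i$. For type dust, it is at most $\gain_{R_i}(W_j;A_i,O_i)$, and Lemma~\ref{lem:dust} applies because $|O_i|\le BK_j$ and $R_i\le\delta R_j/2$.

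Let $g=\sum_ig_i$, and let $a\ge m\delta$ be its average over $X$. By the Cauchy--Schwarz inequality,
\[
a^2\le\frac1n\sum_xg(x)^2\le a+\frac{m^2\delta^2}{2}\le a+\frac{a^2}{2}.
\]
Thus $a\le2$ and $m\le2/\delta$. There are two types and scales are powers of two, so at most $4\delta^{-1}\lceil\log_2M\rceil$ scales occur in irregular pairs with $K\in[K_0,BK_0]$.

Multiplying the two bounds proves the first statement. For the second, the budgets that correspond to $k\in[k_0,Bk_0]$ lie in $[k_0,2Bk_0]$, which is covered by two windows. The values $k<1/\delta$ add $O(\log(1/\delta))$ dyadic ranges. \qed

\section{Robust $k$-means for regular $k$}\label{sec:robust}

\begin{theorem}\label{thm:robust}
Let $\eps\in(0,1]$, $\delta=\eps^2/5120$ and $B\ge2$. In the Euclidean case let $F=F_{\lceil8/\eps\rceil}$. If $X$ is $(\delta,B)$-regular at $k$, then for every integer $0\le z<n$ a deterministic algorithm finds, in time $2^{O(B^4/\delta^{11})}\poly$, a set $S$ of at most $k$ centers with
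\[
\cost_{z+\eps n}(S)\le\OPT_{k,z}.
\]
\end{theorem}

For $B=\max\{2,(\log n)^{1/5}\}$ and fixed $\eps$, the running time is polynomial. By Theorem~\ref{thm:count}, the irregular values in $[n]$ then have weight
\[
O\Bigl(\frac{\log^2(2/\eps)}{\eps^4}\cdot\frac{\log n}{\log\log n}\Bigr).
\]
This gives Informal Theorem~\ref{ithm:main}.

The theorem reduces to an additive approximation of a capped objective. Given a scale $R$, a set $Y\subseteq X$ and an integer $u\le|Y|$, let $\Phi_{Y,u}(S)$ be the sum of the $u$ smallest values of $\min\{\dist(x,S),R\}^2$ over $x\in Y$.

\begin{lemma}\label{lem:solver}
Let $(K,R)$ be regular. Given $Y$, $u$ and an integer $0\le h\le K$, one can find in time $2^{O(B^4/\delta^{11})}\poly$ a set $S$ of at most $h+|A|$ centers such that
\[
\Phi_{Y,u}(S)\le\Phi_{Y,u}(O)+16\delta nR^2\qquad\text{for all }O\subseteq F\text{ with }|O|\le h .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:solver}}\label{sec:solver}

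The \emph{profile} of a center $f$ on a piece $P$ is the vector of the numbers $\lfloor c_R(v,\{f\})/\delta\rfloor$, indexed by the representatives $v$ of $P$. Let $F_P\subseteq F$ contain one center of each profile that occurs. Then $|F_P|\le(1+1/\delta)^b$.

A \emph{plan} chooses a set $S_P\subseteq F_P$ with $|S_P|\le b$ for each piece, subject to $\sum_P|S_P|\le h$. It \emph{charges} a point $x$ the amount $\chi(x)=c_R(x,S_P)$ if $x$ lies in the piece $P$, and $\chi(x)=c_R(x,A)$ if $x$ lies in no piece. Its \emph{value} is the sum of the $u$ smallest values of $R^2\chi(x)^2$ over $x\in Y$. For $S=A\cup\bigcup_PS_P$, the quantity $\Phi_{Y,u}(S)$ is at most this value.

We compute a plan of minimum value. For each piece we enumerate the $2^{O(b^2\log(1/\delta))}$ choices of $S_P$. We record the least sum of squared charges for each number of centers and each number of counted points of $Y$ in the piece. The points in no piece give one more such table, with no centers. A knapsack dynamic program combines the tables, keeping track of the number of centers used and the number of points counted.

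It remains to compare this plan with $O$. For a piece $P$, let $O_P$ contain one nearest center of $O$ for each representative $v$ of $P$ with $\dist(v,O)<R$. Then $|O_P|\le b$, and $c_R(v,O_P)=c_R(v,O)$ for every representative $v$ of $P$. By Lemma~\ref{lem:basic}(2) the sets $O_P$ are disjoint. Replacing each center of $O_P$ by the member of $F_P$ with the same profile therefore gives a plan. A point $x$ of $P$ with representative $v$ is charged
\[
\chi(x)\le c_R(v,S_P)+\delta\le c_R(v,O)+2\delta\le c_R(x,O)+3\delta .
\]
Using Lemma~\ref{lem:basic}(3) for the boundary points, and \eqref{eq:regular} for the core and the dust, we get
\[
\sum_{x\in X}\bigl(\chi(x)-c_R(x,O)\bigr)_+\le3\delta n+\delta n+4\delta n=8\delta n .
\]
Since $a^2-a'^2\le2(a-a')_+$ for $a,a'\in[0,1]$, this plan has value at most $\Phi_{Y,u}(O)+16\delta nR^2$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Let $V$ be the minimum of $\cost_z(O)$ over $O\subseteq F$ with $|O|\le k$. Then $V\le(1+\eps/8)\OPT_{k,z}$, by Fact~\ref{fact:means} in the Euclidean case. If $V=0$, it is enough to take the $k$ locations in $F$ that coincide with the most points. Otherwise let $R$ be the power of two with
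\[
\frac{8V}{\eps n}\le R^2<\frac{32V}{\eps n}.
\]
The algorithm tries all of these polynomially many possibilities and keeps the solution with the least $\cost_{z+\eps n}$.

Lemma~\ref{lem:solver} with $Y=X$, $u=n-z$ and $h=k$ gives a set $S$ with
\begin{equation}\label{eq:capped}
\Phi_{X,n-z}(S)\le V+20\delta nR^2\le(1+\eps/8)V ,
\end{equation}
and $|S|\le(1+4\delta)k$ by \eqref{eq:sizes}. Among the $n-z$ points counted in \eqref{eq:capped}, at most $2V/R^2\le\eps n/4$ are at distance $R$ or more from $S$. Discard the $\lceil\eps n/3\rceil$ farthest of the counted points, or all of them if there are fewer. No remaining distance is capped, so the remaining points cost at most
\[
(1-\eps/3)(1+\eps/8)V\le(1-\eps/3)(1+\eps/8)^2\,\OPT_{k,z}\le\OPT_{k,z}.
\]
If $|S|>k$, close the $|S|-k$ centers that serve the fewest remaining points, and discard those points. There are at most $4\delta n$ of them. In total we have discarded at most $z+\eps n/3+1+4\delta n$ points, which is at most $z+\eps n$ by \eqref{eq:sizes}. \qed

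\subsection{Greedy seeding and local search}

When $z=0$, the decomposition is needed only in the analysis. Write $\Phi=\Phi_{X,n}$.

\begin{proposition}\label{prop:local}
Let $(K,R)$ be regular with seeds $A$, and let $k\le K$. Let $S$ be a multiset of $k$ centers from $F$ such that no exchange of at most $2b^2$ of them lowers $\Phi(A\cup S)$ by more than $\delta nR^2/k$. Then $\Phi(A\cup S)\le\Phi(O)+20\delta nR^2$ for all $O\subseteq F$ with $|O|\le k$.
\end{proposition}

We prove this in Appendix~\ref{app:local}. Local search reaches such an $S$ within $k/\delta$ exchanges, so it runs in polynomial time for constant $\delta$ and $B$. The set $A\cup S$ satisfies \eqref{eq:capped}, and the rest of the proof of Theorem~\ref{thm:robust} applies to it. By Theorem~\ref{thm:count}, the irregular values make up a $\poly(1/\eps)/\log B$ fraction of the weight of $[n]$ when $n\ge B$.

\section{$k$-means clustering without outliers}\label{sec:true}

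In this section $X\subset\R^d$. We call $k$ \emph{$\kappa$-spread} if $\OPT_k>0$ and some optimal set $O$ of centers has kurtosis at most $\kappa$, that is,
\[
\frac1n\sum_{x\in X}\dist(x,O)^4\le\kappa\Bigl(\frac{\OPT_k}{n}\Bigr)^2 .
\]

\begin{theorem}\label{thm:true}
For all $\eps\in(0,1]$ and $\kappa\ge1$ there is a deterministic polynomial time algorithm with the following property. For every $X\subset\R^d$ of size $n$ there is a set $E\subseteq[n]$ of weight $O_{\eps,\kappa}\bigl(\log n/(\log\log n)^{1/22}\bigr)$ such that, for every $\kappa$-spread $k\notin E$, the algorithm returns at most $k$ centers of cost at most $(1+\eps)\OPT_k$.
\end{theorem}

The proof rests on two lemmas. The first avoids outliers at the price of a few extra centers. The second limits the number of places where those extra centers matter.

\begin{lemma}\label{lem:extra}
Let $\eps,\beta\in(0,1]$, $\kappa\ge1$ and $F=F_{\lceil4/\eps\rceil}$. There is $\delta=\Theta(\eps^3\beta^{10}/\kappa)$, with $\delta\le\beta/10$, such that the following holds. If $k$ is $\kappa$-spread and $X$ is $(\delta,B)$-regular at $k$, then one can find at most $(1+\beta)k$ centers of cost at most $(1+\eps)\OPT_k$ in time $2^{O(B^4/\delta^{11})}\poly$.
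\end{lemma}

\begin{lemma}\label{lem:levels}
As $k$ ranges over the $\kappa$-spread values, $\lfloor\log_2\OPT_k\rfloor$ takes $O(\kappa\log(2\kappa)\log n)$ different values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
We may assume that $n$ is large. Let $\beta=(\log\log n)^{-1/22}$ and $B=(\log n)^{1/5}$. Take $F$ and $\delta=\Theta_{\eps,\kappa}(\beta^{10})$ from Lemma~\ref{lem:extra} with accuracy $\eps/3$. Given $k$, run the algorithm of that lemma for every regular $k'\le k$, and return the cheapest solution that has at most $k$ centers (or any $k$ centers if there is none). This takes polynomial time because $B^4/\delta^{11}=o(\log n)$.

By Theorem~\ref{thm:count}, the irregular values have weight $O(\beta^{-21}\log n/\log\log n)=O(\beta\log n)$. Group the regular $\kappa$-spread values by $\lfloor\log_{1+\eps/3}\OPT_k\rfloor$. By Lemma~\ref{lem:levels} there are $O(\log n)$ groups.

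Let $k'$ be the least member of a group. For any member $k\ge(1+\beta)k'$, the solution found for $k'$ has at most $k$ centers and costs at most $(1+\eps/3)^2\OPT_k\le(1+\eps)\OPT_k$. The other members of the group have weight at most $\beta+1/k'$, which is at most $2\beta$ by \eqref{eq:sizes}. Let $E$ consist of these members, over all groups, together with the irregular values. Then $w(E)=O(\beta\log n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extra}}

We apply Lemma~\ref{lem:solver} near the dense part of $X$, and a constant-factor approximation to the rest, which is cheap. Let $t=\OPT_k/n$. For a small absolute constant $c>0$, set
\[
q=\lceil8/\beta\rceil,\qquad\gamma=\frac{c\,\eps^2}{\kappa q^8},\qquad\delta=\frac{c\,\eps\gamma}{q^2}.
\]
Let $r$ and $R$ be the powers of two with $t/\gamma\le r^2<4t/\gamma$ and $12qr\le R<24qr$. All implicit constants in this proof are absolute and independent of $c$.

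Take an optimal solution of kurtosis at most $\kappa$. Replace the mean $\mu_C$ of each of its clusters $C$ by the point of $F$ given by Fact~\ref{fact:means}. Call the result $O$, and let $o_x=\dist(x,O)$. For $x\in C$ we have $o_x\le\norm{x-\mu_C}+\sigma_C$, and $|C|\sigma_C^4\le\sum_{x\in C}\norm{x-\mu_C}^4$ by convexity. Hence
\[
\sum_xo_x^2\le(1+\eps/4)nt\qquad\text{and}\qquad\sum_xo_x^4\le16\kappa nt^2 .
\]

\paragraph{Splitting the instance.}
Let $Z=\{x:o_x>r\}$, so that $|Z|\le2\gamma n$. Let $D$ be the set of points that have at least $\gamma n/k$ points of $X$ within distance $2r$. Each center of $O$ has fewer than $\gamma n/k$ points of $X\setminus D$ within distance $r$. So $U=Z\cup(X\setminus D)$ has at most $3\gamma n$ points, and in particular $D\neq\emptyset$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tau}
\tau:=\sum_{x\in U}o_x^2\le7\sqrt{\kappa\gamma}\,nt=\frac{7\sqrt c\,\eps nt}{q^4}.
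\end{equation}
Choose $i\in[q]$ such that at most $k/q$ centers $f\in O$ have $\dist(f,D)\in((2i-1)r,(2i+1)r]$. Define
\begin{align*}
X_1&=\{x\in X:\dist(x,D)\le2ir\},&O_1&=\{f\in O:\dist(f,D)\le(2i+1)r\},\\
X_2&=X\setminus X_1,&O_2&=\{f\in O:\dist(f,D)>(2i-1)r\}.
\end{align*}
Then $|O_1|+|O_2|\le k+k/q$ and $X_2\subseteq U$. For $j=1,2$, every point of $X_j\setminus Z$ has its nearest center in $O_j$. The algorithm enumerates $r$, $i$, $|O_1|$ and $|O_2|$, and keeps the cheapest solution with at most $(1+\beta)k$ centers.

\paragraph{The near points.}
Apply Lemma~\ref{lem:solver} with $Y=X_1$, $u=|X_1|$ and $h=|O_1|$. We have $R^2|Z|=O(q^2\tau)$ and $\delta R^2=O(c\,\eps t)$. So for small $c$ the resulting set $S_1$ satisfies
\begin{equation}\label{eq:near}
\sum_{x\in X_1}\min\{\dist(x,S_1),R\}^2\le\sum_xo_x^2+R^2|Z|+16\delta nR^2\le(1+\eps/2)nt .
\end{equation}
Let $N$ be a maximal set of points of $D$ that are more than $R/2$ from $S_1$ and more than $4r$ from each other. The balls of radius $2r$ around them are disjoint. Each ball contains at least $\gamma n/k$ points, all in $X_1$ and all at distance at least $R/4$ from $S_1$. By \eqref{eq:near},
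\[
|N|\cdot\frac{\gamma n}{k}\cdot\frac{R^2}{16}\le2nt\le2\gamma nr^2,\qquad\text{so}\qquad|N|\le k/q .
\]
By maximality, every point of $D$ is within distance $R/2$ of $S_1\cup N$. Every point of $X_1$ is then within distance $R/2+2qr\le R$ of $S_1\cup N$. Hence the uncapped cost of $S_1\cup N$ on $X_1$ is at most the left-hand side of \eqref{eq:near}.

\paragraph{The far points.}
Contract $D$ to a single point. This gives the distance
\[
\dist'(x,y)=\min\{\dist(x,y),\ \dist(x,D)+\dist(y,D)\}.
\]
If the nearest center of $x\in X_2$ is not in $O_2$, then $o_x>r$, and $\dist(x,D)\le o_x+(2i-1)r\le2q\,o_x$. So $O_2$ together with one point of $D$ serves $X_2$ at cost at most $4q^2\tau$ under $\dist'$. Fact~\ref{fact:constant} gives a set $S_2\subseteq F$ of at most $|O_2|+1$ centers whose cost on $X_2$ under $\dist'$ is $O(q^2\tau)$.

For $x\in X_2$ we have $\dist(x,D)>2r$, and therefore $\dist(x,S_1\cup N)\le\dist(x,D)+R/2\le7q\dist(x,D)$. It follows that $\dist(x,S_1\cup N\cup S_2)\le7q\dist'(x,S_2)$. The true cost on $X_2$ is thus $O(q^4\tau)$, which is at most $\eps nt/2$ for small $c$ by \eqref{eq:tau}.

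The set $S_1\cup N\cup S_2$ therefore has cost at most $(1+\eps)nt$. By \eqref{eq:sizes}, its size is at most $k+2k/q+4\delta k+1\le k+\beta k/4+6\delta k\le(1+\beta)k$. \qed

\subsection{Proof of Lemma~\ref{lem:levels}}

Let $n(x,\rho)$ be the number of points of $X$ within distance $\rho$ of $x$, and let $\Psi(\rho)=\frac1n\sum_x\log_2n(x,\rho)$. This function is nondecreasing, with values in $[0,\log_2n]$.

Let $k$ be $\kappa$-spread, let $t=\OPT_k/n$, and take an optimal clustering of kurtosis at most $\kappa$. Choose $x$ uniformly from $X$, and $y$ uniformly from the cluster of $x$. The pair $(x,y)$ has the same distribution as $(y,x)$. The variable $\xi=\norm{x-y}^2$ has $\mathbb E\xi=2t$ and $\mathbb E\xi^2\le16\kappa t^2$. The Paley--Zygmund inequality gives $\Pr[\xi\ge t]\ge1/(16\kappa)$, and Markov's inequality gives $\Pr[\xi>64\kappa t]\le1/(32\kappa)$. By symmetry, with probability at least $1/(64\kappa)$ we have both
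\[
t\le\xi\le64\kappa t\qquad\text{and}\qquad n(y,\sqrt t/3)\ge n(x,\sqrt t/3).
\]
In that case the balls of radius $\sqrt t/3$ around $x$ and $y$ are disjoint, and both lie within distance $9\sqrt{\kappa t}$ of $x$. So $n(x,9\sqrt{\kappa t})\ge2n(x,\sqrt t/3)$, and we conclude that
\[
\Psi(9\sqrt{\kappa t})-\Psi(\sqrt t/3)\ge\frac1{64\kappa}.
\]
A sequence of such values $t$ with consecutive ratios at least $729\kappa$ therefore has at most $64\kappa\log_2n$ terms. The lemma follows. \qed

\subsection{Additively stable instances}

Under additive stability in the sense of \cite{DVW17}, a near-optimal cost implies accurate centers. Here we measure the perturbation against the root mean square cluster radius.

\begin{proposition}\label{prop:stable}
Let $\rho=\alpha\sqrt{\OPT_k/n}>0$, and suppose that an optimal clustering stays optimal whenever each point is moved by at most $\rho$. Let $\mu(x)$ be the mean of the cluster of $x$ in it. Let $\mu'(x)$ be the mean of the cluster of $x$ in any $k$-clustering of cost at most $(1+\alpha^2)\OPT_k$. Then $\frac1n\sum_x\norm{\mu'(x)-\mu(x)}\le\rho$.
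\end{proposition}

\begin{proof}
View $X$ as an $n\times d$ matrix. Let $\Pi$ and $\Pi'$ be the orthogonal projections that average over the clusters of the two clusterings. In the Frobenius norm, the two costs are $\norm X^2-\norm{\Pi X}^2$ and $\norm X^2-\norm{\Pi'X}^2$.

Let the row of $\Delta$ indexed by $x$ be the vector of length $\rho$ in the direction of $\mu'(x)-\mu(x)$, or zero if these two points coincide. Stability gives $\norm{\Pi'(X+\Delta)}^2\le\norm{\Pi(X+\Delta)}^2$. Expanding both sides,
\[
2\rho\sum_x\norm{\mu'(x)-\mu(x)}=2\langle(\Pi'-\Pi)X,\Delta\rangle\le\alpha^2\OPT_k+\norm\Delta^2\le2n\rho^2 .\qedhere
\]
\end{proof}

Stability for one value of $\alpha$ implies stability for all smaller values. So at the values of $k$ covered by Theorem~\ref{thm:true}, any constant amount of stability lets us locate the centers, on average, to any constant fraction of the cluster radius.

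\section{Lower bounds}\label{sec:lower}

There is an absolute constant $\alpha>0$ for which the next two theorems hold. Both concern deterministic polynomial time algorithms that receive $X\subset\R^d$ and $k$, and return a set $S$ of at most $k$ centers.

\begin{theorem}\label{thm:lower1}
Suppose that such an algorithm achieves $\cost_{\alpha n}(S)\le(1+\alpha)\OPT_k$ on every $X$, for all $k$ outside a set of weight $o(\log n/\log\log n)$. Then for every $\gamma>0$, 3SAT instances of length $N$ can be decided in time $2^{O(N^\gamma)}$.
\end{theorem}

\begin{theorem}\label{thm:lower2}
Suppose that such an algorithm achieves $\cost(S)\le(1+\alpha)\OPT_k$ on every $X$, for all $k$ outside a set of weight $o(\log n)$. Then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\subsection{The basic instance}

Let $\vc(G)$ be the size of a smallest vertex cover of $G$. For some rational $\alpha\in(0,1/200)$ the following problem is NP-hard. Given an integer $h$ and a triangle-free graph $G$ with $m$ edges and maximum degree $3$, distinguish $\vc(G)\le h$ (the \emph{yes} case) from $\vc(G)\ge h+200\alpha m$ (the \emph{no} case). Such a gap is known for cubic graphs \cite{CC06}. Subdividing every edge twice removes the triangles, triples the number of edges, and raises $\vc$ by the original number of edges. We may assume that $\alpha m\ge1$ and $2\le h\le(1-200\alpha)m$, since other instances are trivial.

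Following \cite{ACKS15}, let $p_e$ be the $0/1$ incidence vector of the edge $e$. The squared distance between two such vectors is $2$ for adjacent edges and $4$ for disjoint edges.

\begin{lemma}\label{lem:vc}
Let $G$ be triangle-free with $m$ edges and maximum degree at most $3$. Consider one point for each edge, with squared distance $2$ between adjacent edges and at least $4$ between disjoint edges.
\begin{enumerate}
\item If $\vc(G)\le h\le m$, then $\OPT_h\le m-h$.
\item For all integers $k\ge1$ and $z\ge0$, we have $\OPT_{k,z}\ge m-k-z+\frac2{25}(\vc(G)-k-z)$.
\end{enumerate}
In particular, in the no case, $\OPT_{k,z}\ge m-h+12\alpha m$ whenever $k\le h+\alpha m$ and $z\le2\alpha m$.
\end{lemma}

\begin{proof}
The cost of a cluster of $j$ points is $1/j$ times the sum of the squared distances over its unordered pairs. A star with $j$ edges therefore costs $j-1$. For part 1, partition the edges into exactly $h$ nonempty stars.

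A cluster of $j$ edges with $i$ disjoint pairs costs at least $j-1+2i/j$. If it is not a star, then $i\ge1$ because $G$ is triangle-free. Also $i\ge j(j-5)/2$, because an edge meets at most four others. Together these give $i\ge j^2/25$. So if $m'$ edges lie in clusters that are not stars, the total cost is at least $m-z-k+2m'/25$. Part 2 follows since $\vc(G)\le k+z+m'$.
\end{proof}

Thus the guarantee of Theorem~\ref{thm:robust} is NP-hard to achieve for a worst-case $k$. The same is true of Theorem~\ref{thm:true}. Indeed, each $p_e$ is within distance $2$ of the mean of its cluster, and $\OPT_h\ge m-h\ge200\alpha m$, so $k=h$ is $(1/(50\alpha))$-spread.

\subsection{Proof of Theorem~\ref{thm:lower1}}

Fix $\gamma>0$. Let $L=\lceil m^\gamma\rceil$ and $\theta=\alpha/10$, and let $X$ consist of the $n=m^L$ vectors
\[
(p_{e_0},\ \theta p_{e_1},\ \dots,\ \theta^{L-1}p_{e_{L-1}}),\qquad e_0,\dots,e_{L-1}\in E(G).
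\]
For $0\le\ell<L$, let $I_\ell$ be the set of integers in $[hm^\ell,(h+\alpha m)m^\ell]$. These are disjoint subsets of $[n]$, each of weight at least $\alpha$. Since $\log n/\log\log n\le L/\gamma$, for large $m$ the algorithm succeeds for some $k$ in some $I_\ell$.

Fix $\ell$ and $k\in I_\ell$. For a set $S$ of at most $k$ centers, let $\rho(S)^2=\cost_{\alpha n}(S)/(n\theta^{2\ell})$. Rescale by $\theta^{-\ell}$, and replace all blocks of coordinates after the $\ell$th by zero. The replacement moves each rescaled point by at most $2\theta$. By Minkowski's inequality it changes $\rho(S)$ by at most $2\theta$, and the same holds for the corresponding quantity without outliers. The new point set consists of $m^{L-\ell-1}$ copies of a set as in Lemma~\ref{lem:vc}, for the disjoint union of $m^\ell$ copies of $G$.

In the yes case, if the algorithm succeeds for $k$, part 1 of the lemma gives
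\[
\rho(S)^2\le(1+\alpha)\bigl(\sqrt{1-h/m}+2\theta\bigr)^2\le1-h/m+2\alpha .
\]
In the no case, discarding $\alpha n$ points saves no more than discarding all copies of $\lceil\alpha m^{\ell+1}\rceil\le2\alpha m^{\ell+1}$ points. So every $S$ has
\[
\rho(S)^2\ge\bigl(\sqrt{1-h/m+12\alpha}-2\theta\bigr)^2\ge1-h/m+11\alpha .
\]
Running the algorithm for all $\ell$ and all $k\in I_\ell$ therefore decides the instance in time $n^{O(1)}=2^{O(m^\gamma\log m)}$. The theorem follows, because $m$ is polynomial in $N$ and $\gamma$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

Let $n=m^2$, $\theta=1/(2n)$ and $X=\{\theta^\ell p_e:0\le\ell<m,\ e\in E(G)\}$. Consider the values $k=\ell m+j$ with $0\le\ell<m$ and $h<j\le h+\alpha m$. Their total weight is at least $\sum_\ell\lfloor\alpha m\rfloor/((\ell+1)m)\ge(\alpha/4)\ln n$. For large $m$ the algorithm therefore succeeds for one of them. Fix such a value $k=\ell m+j$, and rescale by $\theta^{-\ell}$.

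In the yes case, give each of the $\ell m$ points of the earlier copies its own center. Use $h$ centers for copy $\ell$, and serve the later copies from the origin. This costs at most $m-h+2n\theta^2\le m-h+1$, so a successful run has cost at most $m-h+3\alpha m$.

In the no case, ignore the later copies and regard the $\ell m$ earlier points as isolated edges. These edges add $\ell m$ both to the number of edges and to $\vc$, which cancels the term $\ell m$ of $k$ in Lemma~\ref{lem:vc}(2). So for each of the values $k$ considered, every solution costs at least $m-h+12\alpha m$. Running the algorithm for all of them decides the instance in polynomial time. \qed

\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

For each piece $P$, define $O_P\subseteq O$ as in Section~\ref{sec:solver}, and define $S_P\subseteq S$ from $S$ by the same rule. The sets $O_P$ are disjoint, the sets $S_P$ are disjoint, and each has at most $b$ elements.

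\paragraph{Moves.}
For each piece with $S_P\cup O_P\ne\emptyset$ there is a \emph{move} that removes $S_P$ and adds $O_P$. For each center of $S$ that lies in no $S_P$ there is a move that removes it. This gives at most $2k$ moves. The \emph{balance} of a move is the number of centers added minus the number removed. The balances are integers in $[-b,b]$, and their sum is at most $0$.

\paragraph{Batches.}
We partition the moves into \emph{batches}, each with at most $2b$ moves and total balance at most $0$. If no remaining move has positive balance, each of them is a batch by itself. Otherwise we list moves one at a time. We take a move of positive balance when the running sum is at most $0$. When the running sum is positive we take a move of negative balance, which exists because the total is at most $0$. The running sum stays in $(-b,b]$.

If the positive moves run out before a running sum repeats, the list is a batch, and only moves of nonpositive balance remain. Otherwise a running sum repeats within $2b$ steps, counting the initial $0$. The moves between its two occurrences form a batch of balance $0$. We remove that batch and start again.

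\paragraph{Summing over the batches.}
Apply each batch separately to $S$, with removals before additions. After padding with arbitrary centers, which cannot raise $\Phi$, this is an exchange of at most $2b^2$ centers. By assumption, the changes in $\Phi$ therefore sum to at least $-2\delta nR^2$.

Now fix a point $x$, and let $a_x=c_R(x,A\cup S)$ and $o_x=c_R(x,O)$. Let $\Delta_x$ be the sum, over all batches, of the change in the squared capped distance of $x$. At most one batch increases this distance, namely the one that removes a fixed nearest center of $x$.

If $x$ lies in no piece, then $\Delta_x\le c_R(x,A)^2-a_x^2$, because the seeds are never removed. Hence
\[
\Delta_x\le o_x^2-a_x^2+2\bigl(c_R(x,A)-o_x\bigr)_+ .
\]
By Lemma~\ref{lem:basic}(3) and \eqref{eq:regular}, the last term sums to at most $10\delta n$ over these points.

Suppose that $x$ lies in the piece $P$. A batch that does not contain the move of $P$ keeps $A$ and $S_P$, so it leaves $x$ at capped distance at most $a_x+2\delta$. Together these batches contribute at most $4\delta$ to $\Delta_x$. The batch that contains the move of $P$ leaves $x$ at capped distance at most $o_x+2\delta$, so it contributes at most $o_x^2-a_x^2+4\delta$. If $P$ has no move, then $o_x\ge1-\delta$, and this last expression is nonnegative. In either case $\Delta_x\le o_x^2-a_x^2+8\delta$.

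Summing over all points and multiplying by $R^2$ gives
\[
-2\delta nR^2\le\Phi(O)-\Phi(A\cup S)+18\delta nR^2 ,
\]
which is the claim. \qed

\end{document}
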